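\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Omegan}{\Omega^{(n)}}
\newcommand{\Omegam}{\Omega^{(m)}}
\newcommand{\Qn}{Q^{(n)}}
\newcommand{\Qm}{Q^{(m)}}
\newcommand{\Wn}{W^{(n)}}
\newcommand{\Wm}{W^{(m)}}
\newcommand{\res}{\mathbin{\downarrow}}

\title{One Identity, Three Fragments:\\ A Short Proof of Projectivity for SRL Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a projective relational model, probabilities for a given set of entities do not change when the domain grows. Jaeger and Schulte (2018) found syntactic conditions that guarantee projectivity for relational Bayesian networks, Markov logic networks and ProbLog, using a different ground representation for each framework. This paper derives all three results from one application of the distributive law. The derivation needs no graphical-model theory, no induction over logic program proofs, and no separate argument for exchangeability.
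\end{abstract}

\section{Introduction}

A statistical relational learning (SRL) model defines one distribution for every domain size, and these distributions need not agree. The probability that two people are friends can change merely because a third person joins the domain. Projectivity rules this out, so that a query can be answered using only the entities it mentions.

The main result of Jaeger and Schulte (2018, Section~4) is that three fragments are projective: (1) relational Bayesian networks (RBNs) without combination functions; (2) Markov logic networks (MLNs) in which the atoms of each formula all have the same variables; (3) ProbLog programs in which each variable of a clause body also occurs in the head. Their proof sketches examine, in turn, ancestral subgraphs of a Bayesian network, components of a Markov network, and the atoms that can occur in a proof.

We replace these three analyses by one identity. In each framework, a world has a weight that is a product of factors. When we sum over all extensions of a small world $\alpha$, the factors that lie within the small domain can be taken out of the sum. What remains is a number $Z(\alpha)$, and the result follows from three observations:
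\[
Z=1 \ \text{ for RBNs},\qquad Z \text{ is constant for MLNs},\qquad Z\geq 1 \ \text{ for ProbLog}.
\]
Sections~\ref{sec:background} and~\ref{sec:projectivity} give the definitions, and Section~\ref{sec:fragments} gives the proof. Section~\ref{sec:learning} adds a short proof of Jaeger and Schulte's separate result on learning from sampled substructures.

\paragraph{Related Work.}
Weitk\"amper (2021) obtains the ProbLog case through a correspondence with quantifier-free formulas. Weitk\"amper (2024) characterizes projective programs by the condition that their deterministic part commutes with restriction. We use his formulation of projectivity in terms of injections. The MLN case also follows from the characterization of projective exponential families by Shalizi and Rinaldo (2013), whose splitting of a statistic into an old part and an increment is the additive form of our factorization. The MLN condition is essentially the $\sigma$-determinacy of Singla and Domingos (2007). Malhotra and Serafini (2022) characterize projective two-variable MLNs, and Jaeger and Schulte (2020) characterize projectivity through exchangeable arrays.

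Our ingredients are classical. The fact that $Z=1$ for RBNs is the principle behind barren node removal (Shachter 1986). Cutting a program into two layers goes back at least to Lifschitz and Turner (1994), and extending a model by giving all new symbols a trivial interpretation is the idea of locality in ontologies (Cuenca Grau et al.\ 2008). The contribution here is to combine these ideas into one proof, which assumes none of the cited results.

\section{Background}
\label{sec:background}

Fix a finite relational signature, with relations of any arities $k\geq 0$, and let $[n]=\{0,\ldots,n-1\}$. A \emph{world} over $[n]$ assigns a truth value to each ground atom $r(i_1,\ldots,i_k)$ with arguments in $[n]$. The set of these worlds is $\Omegan$. A \emph{random relational structure model} (RRSM) consists of a distribution $\Qn$ on $\Omegan$ for every $n$.

\subsection{SRL Systems}

In all three frameworks, a specification is a finite list of \emph{statements}. As in Jaeger and Schulte (2018), statements contain no domain constants. A \emph{grounding} over $[n]$ is a pair $g=(s,\sigma)$, where $s$ is a statement and $\sigma$ maps its variables into $[n]$. Each grounding has a \emph{factor} $f_g(\omega)\geq 0$, and the \emph{weight} of $\omega\in\Omegan$ is
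\[
\Wn(\omega)=\prod_{g \text{ over } [n]} f_g(\omega).
\]
We now recall the standard semantics in this notation. We also designate certain atoms of each statement as its \emph{heads}.

\subsubsection*{Relational Bayesian Networks}
An RBN (Jaeger 1997) has one statement $r(X_1,\ldots,X_k)\leftarrow F_r$ for each relation $r$. Its head is the left-hand side. The variables $X_j$ are distinct and include all free variables of the probability formula $F_r$. Without combination functions, $F_r$ binds no variables. It is then built from numbers in $[0,1]$, atoms and equalities by the operation $FF'+(1-F)F''$, with truth values read as $0$ and $1$.

If the grounded formula has value $p$ in $\omega$, the factor is $p$ when the grounded head is true, and $1-p$ otherwise. An RBN must be acyclic: for each $n$, the ground atoms can be ordered so that the value of each atom's formula depends only on earlier atoms. The distribution is $\Qn=\Wn$.

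\subsubsection*{Markov Logic Networks}
A statement of an MLN (Richardson and Domingos 2006) is a quantifier-free formula with a real weight $w$. We count \emph{every} relational atom of the formula as a head. The factor is $e^w$ if the grounded formula is true in $\omega$, and $1$ otherwise. The distribution $\Qn$ is $\Wn$ normalized to sum to one.

\subsubsection*{ProbLog}
A ProbLog statement (De Raedt, Kimmig, and Toivonen 2007) is a labeled fact $p::H$ or a definite clause $H\leftarrow B_1,\ldots,B_k$. Its head is $H$, and recursion is allowed. Each grounding of a labeled fact is \emph{selected} independently with its probability $p$. Groundings of clauses are always selected.

Given a selection, the factor of $g$ is $0$ if $g$ is selected and false in $\omega$, and $1$ otherwise. The worlds of weight $1$ are thus the \emph{models} of the selected groundings. The \emph{least model} $M^{(n)}$ makes an atom true exactly when every model does. The distribution $\Qn$ is that of $M^{(n)}$ under the random selection.

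\section{Projectivity}
\label{sec:projectivity}

\begin{definition}
An RRSM is \emph{projective} if each $\Qn$ gives isomorphic worlds the same probability (\emph{exchangeability}), and for $m<n$ the marginal of $\Qn$ on the atoms over $[m]$ is $\Qm$.
\end{definition}

Both requirements can be checked at once. For an injection $\iota:[m]\to[n]$ and $\omega\in\Omegan$, the \emph{restriction} $\omega\res\iota\in\Omegam$ gives $r(i_1,\ldots,i_k)$ the value that $\omega$ gives $r(\iota(i_1),\ldots,\iota(i_k))$. For $\alpha\in\Omegam$ put $E_\alpha=\{\omega\in\Omegan \mid \omega\res\iota=\alpha\}$. It suffices to show that
\begin{equation}
\label{eq:goal}
\Qn(E_\alpha)=\Qm(\alpha)\qquad\text{for all $\iota$ and $\alpha$.}
\end{equation}
For permutations $\iota$ this is exchangeability, and for inclusions it is the condition on marginals.

\section{Projective Fragments from One Identity}
\label{sec:fragments}

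With our choice of heads, all three fragments satisfy the same condition:
\begin{equation}
\text{every head of a statement contains all variables of that statement.}
\tag{H}
\end{equation}

Fix an injection $\iota:[m]\to[n]$. Call a ground atom or a grounding over $[n]$ \emph{inner} if it uses only elements of $\iota([m])$, and \emph{outer} otherwise. In $E_\alpha$, the inner atoms are fixed and the outer atoms vary freely.

For ProbLog we take a selection over $[n]$, and select $(s,\sigma)$ over $[m]$ exactly when $(s,\iota\circ\sigma)$ is selected. Since $\iota$ is injective, a random selection over $[n]$ yields a correctly distributed selection over $[m]$.

\begin{lemma}
\label{lem:cut}
Under \textup{(H)}, all heads of outer groundings are outer atoms, and
\begin{equation}
\label{eq:cut}
\sum_{\omega\in E_\alpha}\Wn(\omega)=\Wm(\alpha)\,Z(\alpha),
\quad\text{where}\quad
Z(\alpha)=\sum_{\omega\in E_\alpha}\ \prod_{g\text{ outer}}f_g(\omega).
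\end{equation}
\end{lemma}

\begin{proof}
An outer grounding sends some variable outside $\iota([m])$, and this variable occurs in each head.

The inner groundings $(s,\iota\circ\sigma)$ correspond bijectively to the groundings $(s,\sigma)$ over $[m]$. For $\omega\in E_\alpha$, each atom or equality of $s$ has the same value under $\iota\circ\sigma$ in $\omega$ as under $\sigma$ in $\alpha$. The inner factors therefore multiply to $\Wm(\alpha)$, which we take out of the sum.
\end{proof}

\begin{proposition}
\label{prop:rbn}
Every RBN without combination functions is projective.
\end{proposition}

\begin{proof}
There is exactly one outer grounding for each outer atom. Fix the inner atoms according to $\alpha$, and draw the outer atoms in the acyclic order, each with the probability given by its formula. The summands of $Z(\alpha)$ are the probabilities of the possible outcomes. So $Z(\alpha)=1$, and (\ref{eq:cut}) is (\ref{eq:goal}).
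\end{proof}

\begin{proposition}
\label{prop:mln}
An MLN is projective whenever, within each formula, all atoms have the same set of variables.
\end{proposition}

\begin{proof}
Every atom is a head, so the outer factors depend only on outer atoms. Hence $Z(\alpha)$ does not depend on $\alpha$. By (\ref{eq:cut}), the two sides of (\ref{eq:goal}) are proportional as functions of $\alpha$. Both sum to one, so they are equal.
\end{proof}

\begin{proposition}
\label{prop:problog}
A ProbLog program is projective whenever each variable in the body of a clause also occurs in its head.
\end{proposition}

\begin{proof}
Fix a selection. The world in $E_\alpha$ with all outer atoms true satisfies every outer grounding, because it makes the head true. So $Z(\alpha)\geq 1$. By (\ref{eq:cut}), the models over $[m]$ are then exactly the restrictions of the models over $[n]$. Taking the atoms true in all models gives $M^{(m)}=M^{(n)}\res\iota$. This holds for every selection, which proves (\ref{eq:goal}).
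\end{proof}

Latent relations are covered as well. Forgetting a relation commutes with restriction, so summing (\ref{eq:goal}) over the latent atoms of $\alpha$ gives (\ref{eq:goal}) for the observed relations.

\subsection{Discussion}

Each of the original sketches introduces a ground representation, establishes a structural property of it, and appeals to a fact about its semantics. These facts are that ancestral sub-networks determine their own marginals, that components of a Markov network are independent, and that provability agrees with truth in the least model. Exchangeability is a further step. Here Lemma~\ref{lem:cut} does the structural work once, for all frameworks and all injections, and the few lines that follow it are complete proofs.

The largest change is for ProbLog. We do not follow derivations or translate the program into quantifier-free formulas. We exhibit a single extension of $\alpha$, which need not be the least model, so recursion requires no attention. This step uses the least model semantics of definite clauses, the setting of Jaeger and Schulte's proposition. Weitk\"amper (2021) also treats stratified negation.

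The identity also shows what goes wrong without (H), which was not used in deriving (\ref{eq:cut}).

\begin{example}
Let $\iota$ be the inclusion of $[1]$ in $[2]$. Jaeger and Schulte's non-projective MLN has the formula $a(X)\wedge r(X,Y)$ with weight $w$. Its outer grounding $a(0)\wedge r(0,1)$ has the inner head $a(0)$. Changing $a(0)$ from false to true multiplies $Z(\alpha)$ by $(1+e^w)/2$, so $Z$ is not constant for $w\neq 0$.

Similarly, take the ProbLog statements $0.5::r(X,Y)$ and $a(X)\leftarrow r(X,Y)$, and suppose that $r(0,1)$ is the only selected fact. The all-false world $\alpha$ is a model over $[1]$, but $Z(\alpha)=0$.
\end{example}

\section{Injections and Learning}
\label{sec:learning}

Jaeger and Schulte (2018, Section~6) also compare the likelihood of a world $\omega'\in\Omegan$ with that of a uniformly sampled substructure of size $m$. Such a sample is $\omega'\res\iota$ for a uniformly random injection $\iota:[m]\to[n]$. We follow their argument, but composing injections makes their lemma on substructure counts and the computation with factorials unnecessary. Write $L^{(m)}(\theta\mid\omega)=\Qm_\theta(\omega)$.

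\begin{definition}
The log-likelihood is \emph{linear and separable} in the $k$-count statistics if $\theta=(\theta_1,\ldots,\theta_k)$ ranges over a product $\Theta_1\times\cdots\times\Theta_k$ and, for all $m$ and $\omega\in\Omegam$,
\[
\log L^{(m)}(\theta\mid\omega)=\sum_{l=1}^k c(m,l)\sum_{\kappa:[l]\hookrightarrow[m]} h_{\omega\res\kappa}(\theta_l).
\]
Here $\kappa$ ranges over injections, the $c(m,l)$ are constants, and there is one function $h_\tau$ for each $\tau\in\Omega^{(l)}$.
\end{definition}

Grouping the injections $\kappa$ by the world $\omega\res\kappa$ gives the original formulation with ordered substructure counts.

\begin{proposition}
\label{prop:learning}
Let the log-likelihood be linear and separable in the $k$-count statistics. Let $k\leq m\leq n$, and let $c(m,l)$ and $c(n,l)$ have the same sign for each $l$. Then, as sets,
\[
\argmax_\theta\ \mathbb{E}_\iota\big[\log L^{(m)}(\theta\mid\omega'\res\iota)\big]
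=\argmax_\theta\ \log L^{(n)}(\theta\mid\omega').
\]
\end{proposition}

\begin{proof}
We have $(\omega'\res\iota)\res\kappa=\omega'\res(\iota\circ\kappa)$, and for fixed $\kappa$ the composite $\iota\circ\kappa$ is a uniformly random injection $[l]\to[n]$. So the $l$th term of the left objective is a constant positive multiple of the $l$th term of the right objective. If some term is identically $-\infty$, then so are both objectives. Otherwise, $\theta$ maximizes either objective exactly when every $\theta_l$ maximizes its own term.
\end{proof}

The product form of the parameter space, the bound $m\geq k$ and the sign condition are implicit in the original proof. None of them can be dropped.

\begin{example}
Let all atoms be independent. Give $\mathit{red}(i)$ and $\mathit{edge}(i,i)$ probability $\theta_1$, and give $\mathit{edge}(i,j)$ probability $\theta_2$ for $i\neq j$. Imposing $\theta_1=\theta_2$ yields Jaeger and Schulte's shared-parameter counterexample. With free parameters and $m=1<n$, the sample leaves $\theta_2$ undetermined, whereas $\omega'$ determines it.

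For the signs, take only the relation $\mathit{red}$, and let $\theta_1\in\{1/3,2/3\}$. Let $h_\tau$ be $\log\theta_1$ for a red element, $\log(1-\theta_1)$ for a non-red element, and $\log(2/9)$ for every world of size two. Let $(c(m,1),c(m,2))$ be $(1,0)$ for odd $m$ and $(-1,1/(m-1))$ for even $m$. Since $\theta_1(1-\theta_1)=2/9$, elements are independently red with probability $\theta_1$ for odd $m$, and $1-\theta_1$ for even $m$. For $m=2$, $n=3$ and an all-red $\omega'$, the two maximizers are $1/3$ and $2/3$.
\end{example}

\section{Conclusion}

The three projective fragments share one condition: heads contain all variables. As a result, a grounding that leaves a sub-domain has its heads outside that sub-domain. Summing over the outside atoms then leaves a factor that is one for RBNs, constant for MLNs and positive for ProbLog, which is all that each semantics requires.

Two questions follow from this view. (1) Which weaker syntactic conditions keep $Z$ constant for MLNs with three or more variables? (2) Is there a comparable identity for RBNs with combination functions, where even the inner factors can depend on outer atoms?

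\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Cuenca Grau, B.; Horrocks, I.; Kazakov, Y.; and Sattler, U. 2008. Modular reuse of ontologies: Theory and practice. \emph{Journal of Artificial Intelligence Research} 31:273--318.
\item De Raedt, L.; Kimmig, A.; and Toivonen, H. 2007. ProbLog: A probabilistic Prolog and its application in link discovery. In \emph{Proc.\ IJCAI}.
\item Jaeger, M. 1997. Relational Bayesian networks. In \emph{Proc.\ UAI}.
\item Jaeger, M., and Schulte, O. 2018. Inference, learning, and population size: Projectivity for SRL models. arXiv:1807.00564.
\item Jaeger, M., and Schulte, O. 2020. A complete characterization of projectivity for statistical relational models. In \emph{Proc.\ IJCAI}, 4283--4290.
\item Lifschitz, V., and Turner, H. 1994. Splitting a logic program. In \emph{Proc.\ ICLP}.
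\item Malhotra, S., and Serafini, L. 2022. On projectivity in Markov logic networks. In \emph{Proc.\ ECML PKDD}.
\item Richardson, M., and Domingos, P. 2006. Markov logic networks. \emph{Machine Learning} 62:107--136.
\item Shachter, R.~D. 1986. Evaluating influence diagrams. \emph{Operations Research} 34(6):871--882.
\item Shalizi, C.~R., and Rinaldo, A. 2013. Consistency under sampling of exponential random graph models. \emph{Annals of Statistics} 41(2):508--535.
\item Singla, P., and Domingos, P. 2007. Markov logic in infinite domains. In \emph{Proc.\ UAI}.
\item Weitk\"amper, F. 2021. An asymptotic analysis of probabilistic logic programming, with implications for expressing projective families of distributions. \emph{Theory and Practice of Logic Programming} 21(6):802--817.
\item Weitk\"amper, F. 2024. The generalised distribution semantics and projective families of distributions. \emph{Journal of Logical and Algebraic Methods in Programming} 139:100975.
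\end{list}

\end{document}
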